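\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\pr}{\succcurlyeq}
\newcommand{\rp}{\preccurlyeq}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1:}}

\begin{document}

\title{Ex Ante Utilities and the Numerical Representation of Conditional Preference Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional preference order is an incomplete preference that becomes complete once information arrives.
We ask when a real-valued, strictly increasing function of such an order, called an ex ante utility, yields a representation by random utilities.
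If the information is given by a probability space, such a representation exists if and only if some ex ante utility satisfies the sure-thing principle, and if and only if some ex ante utility is submodular or supermodular.
No continuity, separability or solvability is assumed.
On an atomless space, the sure-thing principle moreover forces an ex ante utility to rank the acts of any order interval by state-dependent expected utility, outside an event of arbitrarily small probability.
An arbitrary ex ante utility suffices exactly on purely atomic spaces.
If null sets are replaced by meager sets, even a modular one does not suffice.
Finally, we show that a non-trivial conditional preference order determines its algebra of events, and under monotone continuity we derive the probability as well, up to equivalence.

\medskip
\noindent\textbf{Keywords:} Conditional Preferences, Richter--Peleg Utility, Sure-Thing Principle, Automatic Continuity, Shapley Value

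\noindent\textbf{AMS Classification:} 91B06, 91B16, 28A60\qquad \textbf{JEL Classification:} C60, D81
\end{abstract}

\section{Introduction}
A decision maker may be unable to rank two acts simply because she lacks information.
A farmer who cannot say today whether wheat is better than barley may rank them without hesitation once she knows the rainfall.
Drapeau and Jamneshan \cite{DJ} model this kind of incompleteness by a \emph{conditional preference order}.
This is a single incomplete relation $\pr$ on a set of acts that is closed under contingent planning, such that any two acts can be ranked on the cells of a suitable partition into events.
Its natural quantification assigns to each act $x$ a random variable $U(x)$ with
\begin{equation*}
    x\pr y\quad\text{if and only if}\quad U(x)\geqslant U(y)\text{ almost surely}.
\end{equation*}
It is shown in \cite{DJ} that $U$ exists exactly when there is a conditionally countable order dense subset, and in particular under conditional versions of Debreu's topological assumptions.

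The same farmer may nevertheless put a price $V(x)$ today on each plan $x$ contingent on the rainfall.
The least one asks of $V$ is that it be higher for a plan that will never turn out worse and may turn out better.
In the theory of incomplete preferences, such a function is a utility in the sense of Richter \cite{Richter} and Peleg \cite{Peleg}.
In dynamic terms, it represents a preference today that is time consistent with the conditional preference tomorrow.
We call it an \emph{ex ante utility}.

One passes from $U$ to $V$ by integration.
The present work concerns the reverse passage, which is an ordinal counterpart of the Radon--Nikodym theorem.
With finitely many states it is immediate, since one can vary the plan in one state at a time.
Without atoms, no single state matters, $V$ need be neither additive nor continuous, and the acts carry no structure along which to differentiate.
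We obtain the following answers.
\begin{itemize}
    \item Over any probability space, $U$ exists if and only if some ex ante utility satisfies Savage's sure-thing principle. It is also equivalent that some ex ante utility be submodular, or supermodular (Theorem \ref{thm:main}).
    \item Over an atomless probability space, an ex ante utility satisfying the sure-thing principle determines a cardinally unique $U$. On each order interval, it ranks acts as $E[U(\cdot)]$ does, provided that they coincide on an exceptional event of arbitrarily small probability (Theorem \ref{thm:savage}). No continuity axiom is needed.
    \item Time consistency alone is not enough. On every probability space that is not purely atomic, some conditional preference order has an ex ante utility but no $U$ (Theorem \ref{thm:brownian}).
    \item The probability is needed. If the negligible events are the meager subsets of a perfect Polish space, even a modular ex ante utility does not guarantee that $U$ exists (Theorem \ref{thm:category}).
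\end{itemize}
The last point separates these results from those obtained by reading a classical theorem inside a Boolean-valued model, a method that works for all complete Boolean algebras alike, see Avil\'es and Zapata \cite{AZ}.

The information in \cite{DJ} is exogenous.
We show that it can be recovered from the order $\pr$ alone.
Combined with the above, this characterizes almost sure dominance on a stable set of random utilities with no states, events or probability among the primitives (Theorems \ref{thm:information} and \ref{thm:endogenous}).
The state space is then subjective, as in Kreps \cite{Kreps}, but it is revealed by incompleteness rather than by a preference for flexibility.

The closest earlier results aggregate conditional preferences under continuity or solvability assumptions.
Skiadas \cite{Skiadas1,Skiadas2} starts from one complete preference for each event.
Wakker and Zank \cite{WZ} derive state-dependent expected utility for continuous preferences over real-valued acts, and this is developed further by Maggis and Maran \cite{MM} and by Berton, Doldi and Maggis \cite{BDM}.
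Vind \cite{Vind} and Hill \cite{Hill} obtain additive representations from the richness of the state space.
The monotone continuous case of Theorem \ref{thm:savage} belongs to this line of work, and the new point is what remains true with no continuity at all.
In another direction, Jackson and Mauldin \cite{JM} select Borel utilities for a Borel family of continuous state-wise preferences.
Our acts need not be functions of the state, and our preferences need not be defined state by state.
Finally, Chambers and Echenique \cite{CE} show that on a finite lattice supermodularity places no restriction on a strictly monotone preference.
On the lattices considered here, the existence of a supermodular ex ante utility is a real restriction, and Theorem \ref{thm:main} identifies it.

Section \ref{sec:setting} fixes the framework.
Section \ref{sec:main} contains the characterization of representable orders, and Section \ref{sec:savage} the automatic expected utility representation.
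The two counterexamples are the subject of Section \ref{sec:counter}, and endogenous information that of Section \ref{sec:endogenous}.
The longer proofs are collected in Appendix \ref{app}.

\section{Conditional Preference Orders and Ex Ante Utilities}\label{sec:setting}
Let $\A=(\A,\cap,\cup,{}^c,\emptyset,\Omega)$ be a complete Boolean algebra.
Its elements are called events, and those different from $\emptyset$ are \emph{non-null}.
The main case is the $\sigma$-algebra of a probability space $(\Omega,\A,P)$ modulo null sets, where unions are essential unions and partitions are countable.
The other case of interest is the \emph{category algebra} of Borel subsets of a perfect Polish space modulo meager sets.
In both cases $L^0$ denotes the real measurable functions modulo negligible sets.

We use the following form of the definition in \cite[Section 3]{DJ}, where $\{x\pr y\}$ stands for the largest event on which $x$ is at least as good as $y$.
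\begin{definition}
    A \emph{conditional preference order} over $\A$ is a set $X$ of acts together with events $\{x\pr y\}\in\A$, for $x,y\in X$, satisfying
    \begin{itemize}
        \item \emph{local completeness:} $\{x\pr y\}\cup\{y\pr x\}=\Omega$;
        \item \emph{transitivity:} $\{x\pr y\}\cap\{y\pr z\}\subseteq\{x\pr z\}$;
        \item \emph{stability:} for every partition $(A_i)$ of $\Omega$ and all acts $(x_i)$, there is an act $x=\sum x_i|A_i$, their \emph{concatenation}, with $A_i\subseteq\{x\pr x_i\}\cap\{x_i\pr x\}$ for all $i$.
    \end{itemize}
\end{definition}
We put $\{x\succ y\}=\{y\pr x\}^c$, and write $x\pr y$ or $x\succ y$ if the corresponding event is $\Omega$.
Indifferent acts are identified, so that $\pr$ is a partial order and concatenations are unique.
As in \cite{DJ}, \emph{all conditional preference orders are assumed to be non-trivial}: there are acts $a_0\prec b_0$, which we fix.

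With $A=\{x\pr y\}$, the acts
\begin{equation*}
    x\vee y=x|A+y|A^c\quad\text{and}\quad x\wedge y=y|A+x|A^c
\end{equation*}
are the supremum and the infimum of $x$ and $y$.
This lattice is distributive, because finitely many acts are totally ordered on each cell of a finite partition.
For $a\prec b$, the order interval $[a,b]=\{x\in X: a\rp x\rp b\}$ is again a conditional preference order, and so is the restriction of $X$ to a non-null event.

\begin{definition}
    A \emph{conditional numerical representation} is a map $U:X\to L^0$ with
    \begin{equation*}
        \{x\pr y\}=\{U(x)\geqslant U(y)\}\quad\text{for all }x,y\in X.
    \end{equation*}
    An \emph{ex ante utility} is a map $V:X\to\mathbb{R}$ with $V(x)>V(y)$ whenever $x\pr y$ and $x\neq y$.
\end{definition}
A conditional numerical representation commutes with concatenations, so this is the notion of \cite{DJ}.
We say that an ex ante utility $V$
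\begin{itemize}
    \item satisfies the \emph{sure-thing principle} if, for all $x,y$ and $A$, the validity of $V(x|A+z|A^c)\geqslant V(y|A+z|A^c)$ does not depend on $z$;
    \item is \emph{submodular} if $V(x\vee y)+V(x\wedge y)\leqslant V(x)+V(y)$ for all $x,y$, \emph{supermodular} if the reverse inequality holds, and \emph{modular} if both hold;
    \item is \emph{monotone continuous} if $V(z|A_n+x|A_n^c)\to V(x)$ for all $x,z$ whenever $A_n\downarrow\emptyset$.
\end{itemize}
These properties pass to the ex ante utility $x\mapsto V(x|B+z|B^c)$ of the restriction to an event $B$.

Under the sure-thing principle, we write $x\pr^Ay$ for the inequality in its definition and $x\succ^Ay$ for the strict one.
Replacing $y$ by $x$ on one event after the other shows that, for disjoint $A$ and $B$,
\begin{equation}\label{eq:stp}
    x\pr^Ay\ \text{ and }\ x\pr^By\quad\text{imply}\quad x\pr^{A\cup B}y,\quad\text{strictly if one of the two is strict.}
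\end{equation}
Submodularity is correlation aversion in the sense of Epstein and Tanny \cite{ET}: a fair coin between $x$ and $y$ is preferred to a fair coin between always getting the better and always getting the worse of the two.
It implies that, for $A\subseteq\{x\pr y\}$ and $A^c\subseteq\{z'\pr z\}$,
\begin{equation}\label{eq:dd}
    V(x|A+z'|A^c)-V(y|A+z'|A^c)\leqslant V(x|A+z|A^c)-V(y|A+z|A^c).
\end{equation}
For modular $V$ this is an equality.
Passing through $x\wedge y$ and $z\wedge z'$, the equality extends to all $x,y,z,z'$, so a modular $V$ satisfies the sure-thing principle.

\begin{example}\label{ex:easy}
    If $U$ is a conditional numerical representation over a probability space, then $V(x)=E[\arctan U(x)]$ is a modular and monotone continuous ex ante utility.
    Conversely, if $V$ is any ex ante utility and $A$ is an atom, then $x\mapsto V(x|A+a_0|A^c)$ represents the preference on $A$.
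\end{example}

\section{Conditional Numerical Representations}\label{sec:main}
\begin{theorem}\label{thm:main}
    For a conditional preference order over a probability space, the following are equivalent.
    \begin{enumerate}[label=(\roman*)]
        \item It has a conditional numerical representation.
        \item It has an ex ante utility satisfying the sure-thing principle.
        \item It has a submodular ex ante utility.
        \item It has a supermodular ex ante utility.
    \end{enumerate}
\end{theorem}
We first show that any ex ante utility reduces the problem to countably many order intervals.
\begin{lemma}\label{lem:cofinal}
    If a conditional preference order over a probability space has an ex ante utility, then there are acts $\cdots\rp a_1\rp a_0\prec b_0\rp b_1\rp\cdots$ such that $\{a_n\rp x\rp b_n\}\uparrow\Omega$ for every act $x$.
\end{lemma}
\begin{proof}
    For a countable set $D\subseteq X$, let $A(D)$ be the essential union over $x\in X$ of the events $\bigcap_{d\in D}\{x\succ d\}$.
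    By stability, this union is attained by a single act.
    As $A(D)$ decreases when $D$ grows, some countable $D_0$ minimizes $P(A(D))$, and then $A(D)=A(D_0)=:A$ for all countable $D\supseteq D_0$.
    Suppose that $A$ is non-null.
    For $\alpha<\omega_1$, choose recursively an act $x_\alpha$ which on $A$ is strictly better than every member of $D_0\cup\{x_\beta:\beta<\alpha\}$.
    Then $V(x_\alpha|A+a_0|A^c)$ is a strictly increasing $\omega_1$-sequence of real numbers, which is impossible.
    Hence $\bigcup_{d\in D_0}\{d\pr x\}=\Omega$ for all $x$, and we let $b_n$ be the supremum of $b_0$ and the first $n$ members of $D_0$.
    The $a_n$ are obtained symmetrically.
\end{proof}

The idea for (iii) is to treat the cells of a finite partition as players and to attribute to each cell its average marginal contribution.
For the best act this is the value of Shapley \cite{Shapley}, in the integral form of Owen \cite{Owen}.
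The difficulty is to keep strict preferences from vanishing as the partition is refined.

We also use the theorem of Yosida and Hewitt \cite{YH} in the following form.
If $m$ is a bounded, finitely additive measure vanishing on the null sets of $P$, then there are a unique $f\in L^1$ and events $B_n\uparrow\Omega$ such that $m(A)=E[f1_A]$ whenever $A\subseteq B_n$ for some $n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
    By Example \ref{ex:easy}, (i) implies the other three statements.
    Under (ii), the same example gives a representation on each atom and Theorem \ref{thm:savage} below gives one on the atomless part, so (i) follows.
    Reversing the order and the sign of $V$ turns (iv) into (iii).
    It remains to derive (i) from a submodular ex ante utility $V$.

    \step{1} It suffices to treat $X=[a,b]$ with $a\prec b$.
    Indeed, if $U_n$ represents the interval $[a_n,b_n]$ of Lemma \ref{lem:cofinal}, then $X$ is represented by
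    \begin{equation*}
        U(x)=\sum_{n}2^{-n}\arctan U_n\big((x\vee a_n)\wedge b_n\big).
    \end{equation*}

    \step{2} Let $\pi$ be a finite partition of $\Omega$.
    For $p\in[0,1]$, let $R$ be the random union of cells obtained by retaining each cell independently with probability $p$, and denote the corresponding average by $\mathbb{E}_p$.
    For an act $x$ and a cell $C$, put
    \begin{equation*}
        x_{C,R}=x|C+b|(R\setminus C)+a|(R\cup C)^c,\qquad
        m^\pi_x(C)=\int_0^1\mathbb{E}_p\big[V(x_{C,R})-V(a_{C,R})\big]\,dp.
    \end{equation*}
    Then $0\leqslant m_x^\pi(C)\leqslant m_b^\pi(C)$, and
    \begin{equation*}
        \sum_{C\in\pi}m_b^\pi(C)=\int_0^1\frac{d}{dp}\,\mathbb{E}_p\big[V(b|R+a|R^c)\big]\,dp=V(b)-V(a).
    \end{equation*}
    Fix an ultrafilter on the set of finite partitions which contains, for every $\pi$, the set of refinements of $\pi$.
    The limit along it,
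    \begin{equation*}
        m_x(A)=\lim_\pi\sum_{C\in\pi,\,C\subseteq A}m_x^\pi(C),
    \end{equation*}
    is a bounded, finitely additive measure on $\A$.
    Clearly $m_x(A)\geqslant m_y(A)$ if $A\subseteq\{x\pr y\}$.

    \step{3} We show that $m_x(A)>m_y(A)$ for every non-null $A\subseteq\{x\succ y\}$.
    For $B\subseteq A$, let
    \begin{equation*}
        \varphi(B)=V(x|B+b|B^c)-V(y|B+b|B^c),
    \end{equation*}
    which is strictly positive if $B$ is non-null.
    The function $\varphi$ is increasing, since for $B'\subseteq B$ monotonicity and \eqref{eq:dd} give
    \begin{equation*}
        \varphi(B)\geqslant V\big(x|B'+y|(B\setminus B')+b|B^c\big)-V(y|B+b|B^c)\geqslant\varphi(B').
    \end{equation*}
    Hence there is $\eta\in(0,1]$ such that
    \begin{equation}\label{eq:robust}
        P(R)\leqslant\eta\quad\text{implies}\quad\varphi(A\setminus R)\geqslant\eta.
    \end{equation}
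    Otherwise, take events $R_n$ violating \eqref{eq:robust} for $\eta=2^{-n-1}P(A)$, $n\geqslant1$.
    Then $\varphi$ would vanish on the non-null event $A\setminus\bigcup_nR_n$.

    Now let $\pi$ refine $\{A,A^c\}$, let $R$ be a union of cells, and put $B=A\setminus R$.
    Pass from $y|B+b|B^c$ to $x|B+b|B^c$ one cell at a time.
    At each stage, the act outside the current cell is at least as good as $b|R+a|R^c$.
    Summing \eqref{eq:dd} over the stages yields
    \begin{equation*}
        \varphi(A\setminus R)\leqslant\sum_{C\subseteq A\setminus R}\big(V(x_{C,R})-V(y_{C,R})\big)\leqslant\sum_{C\subseteq A}\big(V(x_{C,R})-V(y_{C,R})\big).
    \end{equation*}
    Since $\mathbb{E}_p[P(R)]=p$, Markov's inequality and \eqref{eq:robust} give $\mathbb{E}_p[\varphi(A\setminus R)]\geqslant\eta(1-p/\eta)^+$.
    Therefore
    \begin{equation*}
        \sum_{C\subseteq A}\big(m_x^\pi(C)-m_y^\pi(C)\big)\geqslant\int_0^\eta(\eta-p)\,dp=\frac{\eta^2}{2}.
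    \end{equation*}
    The bound does not depend on $\pi$, which proves the claim.

    \step{4} Let $U(x)$ be the Yosida--Hewitt density of $m_x$.
    Given $x$ and $y$, there are $B_n\uparrow\Omega$ with $m_x(A)-m_y(A)=E[(U(x)-U(y))1_A]$ for all $A\subseteq B_n$.
    By Step 2, $U(x)\geqslant U(y)$ on $\{x\pr y\}$, and by Step 3, $U(x)>U(y)$ on $\{x\succ y\}$.
    Thus $U$ is a conditional numerical representation.
\end{proof}

\section{An Automatic Savage Representation}\label{sec:savage}
Expected utility is usually derived from the sure-thing principle together with a continuity axiom.
In the present framework, the mere existence of an ex ante utility supplies the continuity, up to a small event.
\begin{theorem}\label{thm:savage}
    Let $X$ be a conditional preference order over an atomless probability space, and let $V$ be an ex ante utility satisfying the sure-thing principle.
    Then there is a conditional numerical representation $U:X\to L^1$ with the following property.
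    For all $a\rp b$ and $\varepsilon>0$, there is an event $B$ with $P(B)>1-\varepsilon$ such that
    \begin{equation}\label{eq:eu}
        V(x)\geqslant V(y)\quad\text{if and only if}\quad E[U(x)]\geqslant E[U(y)]
    \end{equation}
    for all $x,y\in[a,b]$ that coincide outside $B$.
    Any other such representation has the form $\alpha U+\beta$, with a real number $\alpha>0$ and $\beta\in L^1$.
    If $V$ is monotone continuous, then \eqref{eq:eu} holds for all $x,y\in X$.
\end{theorem}
\begin{example}
    The exceptional event cannot be avoided.
    Let $X$ consist of the $[0,1]$-valued random variables with the almost sure order, and let $\ell$ be the limit along an ultrafilter of $\A$.
    Then $V(x)=E[x]+\ell(x)$ is modular.
    The ultrafilter contains events of arbitrarily small probability, so the theorem holds with $U(x)=x$, while \eqref{eq:eu} fails on $X$ as a whole.

    It also matters that $V$ is real-valued.
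    The almost sure lexicographic order on $[0,1]^2$-valued random variables is consistent with the lexicographic ranking of $(E[x_1],E[x_2])$, which satisfies the sure-thing principle.
    Yet it contains the deterministic lexicographic square, so it has no ex ante utility and hence no conditional numerical representation.
\end{example}
The mechanism is contained in the next two lemmas, stated under the assumptions of Theorem \ref{thm:savage}.
The first adapts the argument of Debreu \cite{Debreu} against lexicographic orders.
Once an act $a$ is fixed, \emph{an act specified only on some events is understood to equal $a$ elsewhere}.
\begin{lemma}\label{lem:archimedes}
    Let $a\rp b$ and $x\succ^Ay$, and let $R_1,R_2,\ldots$ be pairwise disjoint events contained in $A^c$.
    Then $V(x|A)>V(y|A+b|R_n)$ for some $n$.
\end{lemma}
\begin{proof}
    Suppose not.
    Index the events by the rational numbers and put $T_s=\bigcup_{q<s}R_q$ for $s\in\mathbb{R}$.
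    For $s<s'$, choose a rational $q\in[s,s')$.
    The sure-thing principle, applied on $A$ and on $A\cup R_q$, and monotonicity give
    \begin{equation*}
        V(y|A+b|T_s)<V(x|A+b|T_s)\leqslant V\big(y|A+b|(T_s\cup R_q)\big)\leqslant V(y|A+b|T_{s'}).
    \end{equation*}
    This produces uncountably many disjoint, non-empty open intervals of $\mathbb{R}$, a contradiction.
\end{proof}
\begin{lemma}[Automatic continuity]\label{lem:continuity}
    Let $a\prec b$ and $v(R)=V(b|R)$.
    For every $\varepsilon\in(0,1)$, there is an event $B$ with $P(B)>1-\varepsilon$ such that
    \begin{equation}\label{eq:fine}
        \text{for every non-null }A\subseteq B\text{ there is }\eta>0\text{ with }v(R)<v(A)\text{ if }R\subseteq B,\ P(R)\leqslant\eta.
    \end{equation}
    If $V$ is monotone continuous, one can take $B=\Omega$.
\end{lemma}
\begin{proof}
    Choose disjoint non-null events $G_1,G_2,\ldots$ whose union $G$ satisfies $P(G)<\varepsilon/2$.
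    For each $n$, there are an event $N_n$ with $P(N_n)\leqslant\varepsilon2^{-n-1}$ and a number $\eta_n>0$ such that $v(R)<v(G_n)$ whenever $R\subseteq(G\cup N_n)^c$ and $P(R)\leqslant\eta_n$.
    Otherwise we could choose, one after the other, disjoint events $R_k\subseteq G^c$ with $P(R_k)\leqslant\varepsilon2^{-n-1-k}$ and $v(R_k)\geqslant v(G_n)$.
    This contradicts Lemma \ref{lem:archimedes} for $x=b$, $y=a$ and $A=G_n$.

    Put $B=(G\cup\bigcup_nN_n)^c$.
    For a non-null $A\subseteq B$, Lemma \ref{lem:archimedes} yields an $n$ with $v(G_n)<v(A)$, and \eqref{eq:fine} holds with $\eta=\eta_n$.

    Finally, if \eqref{eq:fine} fails for $B=\Omega$, there are a non-null $A$ and events $R_k$ with $P(R_k)\leqslant2^{-k}$ and $v(R_k)\geqslant v(A)>v(\emptyset)$.
    The events $\bigcup_{k\geqslant n}R_k\downarrow\emptyset$ then show that $V$ is not monotone continuous.
\end{proof}
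On the event $B$, the bets $b|R$ can now serve as a measuring rod for all acts in $[a,b]$.
This is carried out in Appendix \ref{app:savage}.

\section{Orders without Conditional Representation}\label{sec:counter}
One might expect that any ex ante utility suffices in Theorem \ref{thm:main}, since it rules out a copy of the lexicographic square.
However, the lexicographic jumps can be placed at random levels, so that no two of them are comparable ex ante.
\begin{theorem}\label{thm:brownian}
    For a probability space, the following are equivalent.
    \begin{enumerate}[label=(\roman*)]
        \item It is purely atomic.
        \item Every conditional preference order over it with an ex ante utility has a conditional numerical representation.
        \item Every conditional preference order over it with a monotone continuous ex ante utility has a conditional numerical representation.
    \end{enumerate}
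\end{theorem}
\begin{proof}
    By Example \ref{ex:easy}, (i) implies (ii), which implies (iii).
    Suppose that the atomless part $\Omega_0$ is non-null.
    It carries a Brownian motion $W$ under $P(\,\cdot\,|\,\Omega_0)$, which we extend by zero.

    \step{1} The order.
    For $\zeta\in L^0$, let $S(\zeta)$ be the essential union of the events $\Omega_0\cap\{\zeta=W_t\}$, $t\in(0,1)$.
    For pairs of random variables $z=(z_1,z_2)$, put $\hat z=(z_1,z_21_{S(z_1)})$.
    Let $\{z\pr z'\}$ be the event on which $\hat z$ is lexicographically at least $\hat z'$.
    Since $S$ commutes with concatenations, this is a conditional preference order.

    \step{2} There is no conditional numerical representation $U$.
    If there were, then $U(W_t,0)<U(W_t,1)$ on $\Omega_0$.
    So for each $t$ there would be a rational $q_t$ such that
    \begin{equation*}
        B_t=\Omega_0\cap\{U(W_t,0)<q_t<U(W_t,1)\}
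    \end{equation*}
    is non-null.
    Let $s\neq t$ and $q_s=q_t$.
    On $\{W_s<W_t\}$ we have $U(W_s,1)<U(W_t,0)$, the symmetric statement holds on $\{W_t<W_s\}$, and $W_s\neq W_t$ almost surely on $\Omega_0$.
    Hence $B_s\cap B_t$ is null.
    This gives uncountably many disjoint non-null events, a contradiction.

    \step{3} Fix a strictly increasing function $\psi:\mathbb{R}\to(0,1)$ and define
    \begin{equation*}
        f_z(t)=E\Big[1_{\Omega_0}\big(1_{\{z_1>W_t\}}+\psi(z_2)1_{\{z_1=W_t\}}\big)\Big].
    \end{equation*}
    The integrand is a lexicographically increasing function of $\hat z$, so $z\pr z'$ implies $f_z\geqslant f_{z'}$.
    We claim that the limit $g_z(t)$ of $f_z(s)$ as $s\to t$, $s\neq t$, exists for all $z$ and $t$.

    On $\{z_1\neq W_t\}$, the integrand converges by continuity of $W$.
    On $B=\Omega_0\cap\{z_1=W_t\}$, it equals $1_{\{W_s<W_t\}}$ almost surely, and
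    \begin{equation}\label{eq:mixing}
        P(B\cap\{W_s<W_t\})\longrightarrow P(B)/2.
    \end{equation}
    To see \eqref{eq:mixing}, work under $P(\,\cdot\,|\,\Omega_0)$.
    The standard normal variable $\xi_s=(W_s-W_t)/\sqrt{|s-t|}$ has covariance at most $\sqrt{|s-t|}$ in absolute value with each $W_r$.
    Hence $E[h\operatorname{sign}\xi_s]\to0$ for every bounded continuous function $h$ of finitely many $W_r$.
    These functions are dense in $L^1(\sigma(W))$, so the same holds for $h=E[1_B\,|\,\sigma(W)]$, which is \eqref{eq:mixing}.

    \step{4} Enumerate the open subintervals of $(0,1)$ with rational endpoints as $I_1,I_2,\ldots$ and set
    \begin{equation*}
        V(z)=E[\psi(z_1)]+\sum_{n\geqslant1}2^{-n}\Big(\sup_{I_n}f_z+\inf_{I_n}f_z\Big).
    \end{equation*}
    Every term is increasing.
    Moreover $|V(z)-V(z')|\leqslant3P(z\neq z')$, so $V$ is monotone continuous.

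    Let $z\pr z'$ with $\hat z\neq\hat z'$.
    If $z_1\neq z_1'$, the first term is strictly larger for $z$.
    Otherwise $z_2>z_2'$ on a non-null part of $S(z_1)$, and hence $f_z(t)>f_{z'}(t)$ for some $t$.
    As an open interval $I\ni t$ shrinks to $t$,
    \begin{equation*}
        \sup_If_z+\inf_If_z\longrightarrow\max\{f_z(t),g_z(t)\}+\min\{f_z(t),g_z(t)\}=f_z(t)+g_z(t),
    \end{equation*}
    and likewise for $z'$.
    Since $g_z(t)\geqslant g_{z'}(t)$, some term of the series is strictly larger for $z$.
    Thus $V$ is an ex ante utility, and (iii) fails.
\end{proof}

The results of \cite{DJ} hold over any complete Boolean algebra, and the category algebra is proposed there as an alternative to probability.
Theorem \ref{thm:main} distinguishes the two.
\begin{theorem}\label{thm:category}
    Over the category algebra, there is a conditional preference order with a modular ex ante utility and no conditional numerical representation.
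\end{theorem}
Over this algebra, therefore, none of the conditions (ii)--(iv) of Theorem \ref{thm:main} implies (i).
The proof, in Appendix \ref{app:category}, uses only the usual axioms of set theory.
It adapts the construction by which Todor\v{c}evi\'c \cite{Todorcevic} proved the theorem of Shelah \cite{Shelah} that a Cohen real adds a Suslin tree.

\section{Endogenous Information}\label{sec:endogenous}
In this section the only primitive is a preorder $\pr$ on a set $X$.
We identify indifferent acts and assume that at least two acts remain.
An event should allow the decision maker to form the plan ``$x$ if it occurs, $y$ otherwise'', and we take this as the definition.
\begin{definition}
    A \emph{contingency} is a map $e:X\times X\to X$, increasing in both arguments, such that
    \begin{equation*}
        e(x,x)=x\quad\text{and}\quad e(e(x,y),z)=e(x,z)=e(x,e(y,z))\quad\text{for all }x,y,z.
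    \end{equation*}
    It is \emph{null} if $e(x,y)=y$ for all $x,y$.
    Two contingencies $e,f$ are \emph{disjoint} if $e(f(x,y),y)=y$ for all $x,y$.
\end{definition}
We consider two axioms.
\begin{itemize}
    \item[] \textbf{Resolution:} For all $x,y$, there is a contingency $e$ with $e(x,y)\pr x$ and $e(x,y)\pr y$.
    \item[] \textbf{Concatenation:} For every maximal family $(e_i)$ of pairwise disjoint non-null contingencies and all acts $(x_i)$, there is exactly one $x$ with $e_i(x_i,x)=x$ for all $i$.
\end{itemize}
Resolution says that each instance of indecision is settled by some contingent plan.
It does not ask that the contingencies used for different pairs of acts be compatible.
\begin{theorem}\label{thm:information}
    The order $\pr$ satisfies Resolution and Concatenation if and only if it is a non-trivial conditional preference order over some complete Boolean algebra $\A$.
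    In that case the contingencies are exactly the maps $(x,y)\mapsto x|A+y|A^c$, $A\in\A$.
    Hence $\pr$ determines $\A$ and the conditional structure up to isomorphism.
\end{theorem}
The proof, in Appendix \ref{app:information}, adapts the refinement argument for direct products of ordered sets due to Hashimoto \cite{Hashimoto}, see also \cite{CJT}.
Closely related lattices are studied by Epstein and Horn \cite{EH}.
The theorem makes the properties of ex ante utilities from Section \ref{sec:setting} meaningful without exogenous events, and leads to the following.
\begin{theorem}\label{thm:endogenous}
    The following are equivalent.
    \begin{enumerate}[label=(\roman*)]
        \item There are a probability space and a map $U:X\to L^0$ such that $x\pr y$ if and only if $U(x)\geqslant U(y)$ almost surely, the range of $U$ is closed under countable concatenations, and $U(b)>U(a)$ almost surely for some $a,b$.
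        \item The order $\pr$ satisfies Resolution and Concatenation, and has a monotone continuous ex ante utility $V$ which satisfies the sure-thing principle, is submodular, or is supermodular.
    \end{enumerate}
    The algebra of events modulo null sets in (i) is unique up to isomorphism, and so the probability is unique up to equivalence.
    If this algebra is atomless and $V$ satisfies the sure-thing principle, then $U$ can be chosen so that \eqref{eq:eu} holds for all $x,y\in X$.
\end{theorem}
\begin{proof}
    Under (i), the events $\{U(x)\geqslant U(y)\}$ make $X$ a conditional preference order.
    Theorem \ref{thm:information} and Example \ref{ex:easy} then give (ii) and the uniqueness.

    Assume (ii), and let $\A$ be the algebra of Theorem \ref{thm:information}.
    It suffices to find a countably additive probability on $\A$ that is strictly positive on non-null events.
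    By the Loomis--Sikorski theorem, $\A$ is then the algebra of a probability space, and Theorems \ref{thm:main} and \ref{thm:savage} give the remaining claims.
    The function $v(A)=V(b_0|A+a_0|A^c)-V(a_0)$ is strictly increasing and continuous along monotone sequences of events.

    Let $V$ be submodular.
    For each finite partition, order its cells as $C_1,\ldots,C_k$ and give $C_j$ the mass $v(C_1\cup\cdots\cup C_j)-v(C_1\cup\cdots\cup C_{j-1})$.
    By submodularity, every union $A$ of cells has mass at most $v(A)$.
    An ultrafilter limit as in Section \ref{sec:main} yields a finitely additive $m\leqslant v$ with $m(\Omega)=v(\Omega)$.
    Then $m(A)\geqslant v(\Omega)-v(A^c)>0$ for non-null $A$, and $m$ is countably additive because $v(A_n)\to0$ when $A_n\downarrow\emptyset$.
    The supermodular case follows by reversing the order.

    Let $V$ satisfy the sure-thing principle.
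    There are at most countably many atoms, since otherwise their unions would give a strictly increasing $\omega_1$-sequence of values of $v$.
    On the complement of the atoms, if it is non-null, $v$ induces an atomless, monotonely continuous qualitative probability.
    By the theorem of Villegas \cite{Villegas}, such an ordering of a $\sigma$-complete algebra is represented by a countably additive probability.
    This probability is strictly positive, and we mix it with positive weights on the atoms.
\end{proof}

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:savage}.}\label{app:savage}
We use two classical results.
The first is Lyapunov's theorem: on an atomless probability space, for integrable $f_1,\ldots,f_k$ and $\theta\in[0,1]$, there is an event $A$ with $E[f_i1_A]=\theta E[f_i]$ for all $i$.

For the second, a \emph{qualitative probability} is a total preorder $\unlhd$ on a $\sigma$-algebra such that $\emptyset\lhd\Omega$, $\emptyset\unlhd R$ for all $R$, and $R\unlhd R'$ is equivalent to $R\cup S\unlhd R'\cup S$ whenever $S$ is disjoint from $R\cup R'$.
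It is \emph{fine} if, for every $A\rhd\emptyset$, there is a finite partition of $\Omega$ into events $R\lhd A$.
For a fine qualitative probability there is a finitely additive probability $\lambda$ such that $R\unlhd R'$ implies $\lambda(R)\leqslant\lambda(R')$, see Savage \cite[Section 3.3]{Savage} and Wakker \cite{Wakker}.

Let $a\prec b$ and let $B$ be non-null.
An \emph{index} for $([a,b],B)$ is an integrable conditional numerical representation $u$ of the restriction of $[a,b]$ to $B$ such that
\begin{equation*}
    x\pr^By\quad\text{if and only if}\quad E[u(x)1_B]\geqslant E[u(y)1_B],\qquad x,y\in[a,b].
\end{equation*}
By the sure-thing principle, an index remains an index on a smaller interval and a smaller non-null event.
\begin{lemma}\label{lem:index}
    If \eqref{eq:fine} holds, then $([a,b],B)$ has an index.
\end{lemma}
\begin{proof}
    After restricting to $B$, we may assume that $B=\Omega$.

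    \step{1} By the sure-thing principle, $v$ induces a qualitative probability.
    It is fine by \eqref{eq:fine}, as $P$ is atomless.
    Let $\lambda$ be as above.
    Fineness gives $\lambda(A)>0$ for non-null $A$.
    There are non-null events of arbitrarily small $\lambda$-measure, so \eqref{eq:fine} shows that $\lambda(R)\to0$ as $P(R)\to0$.
    Thus $\lambda$ is countably additive, equivalent to $P$ and atomless.

    For $x\in[a,b]$, define
    \begin{equation*}
        M(x)=\sup\{\lambda(R):v(R)\leqslant V(x)\},
    \end{equation*}
    a non-decreasing function of $V(x)$.
    It satisfies $M(b|A)=\lambda(A)$ and $0\leqslant M(x|A)\leqslant\lambda(A)$.
    Moreover, $v(R)>V(x)$ if $\lambda(R)>M(x)$, while $v(R)\leqslant V(x)$ if $\lambda(R)<M(x)$ or $\lambda(R)=0$.

    \step{2} Call an event \emph{small} if its $\lambda$-measure is less than $1/2$.
    Let $A_1,A_2$ be disjoint with small union $A$.
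    For all sufficiently small $\delta>0$, there are disjoint $R_1,R_2\subseteq A^c$ with $\lambda(R_i)=M(x|A_i)+\delta$, so that $V(x|A_i)<V(b|R_i)$.
    These two comparisons take place on the disjoint events $A_i\cup R_i$.
    By \eqref{eq:stp}, $V(x|A)<v(R_1\cup R_2)$, and therefore
    \begin{equation*}
        M(x|A)\leqslant M(x|A_1)+M(x|A_2)+2\delta.
    \end{equation*}
    Choosing $\lambda(R_i)=(M(x|A_i)-\delta)^+$ instead gives the corresponding lower bound.
    Hence $A\mapsto M(x|A)$ is additive on small events and dominated by $\lambda$.
    Applying the Radon--Nikodym theorem on the cells of a partition into three small events, we obtain a random variable $w(x)$ with values in $[0,1]$ such that
    \begin{equation*}
        M(x|A)=\int_Aw(x)\,d\lambda\quad\text{for all small }A.
    \end{equation*}

    \step{3} Let $A$ be small.
    If $x\pr^Ay$, then $M(x|A)\geqslant M(y|A)$.
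    If $x\succ^Ay$, apply Lemma \ref{lem:archimedes} to non-null events $R_n$ for which $A\cup\bigcup_nR_n$ is small.
    For some $n$, Step 2 gives
    \begin{equation*}
        M(x|A)\geqslant M(y|A+b|R_n)=M(y|A)+\lambda(R_n)>M(y|A).
    \end{equation*}
    Consequently, for small $A$,
    \begin{equation}\label{eq:small}
        x\pr^Ay\quad\text{if and only if}\quad\int_A\big(w(x)-w(y)\big)\,d\lambda\geqslant0.
    \end{equation}
    Applied to the small subsets of $\{x\pr y\}$ and of $\{x\succ y\}$, this shows that $w$ is a conditional numerical representation.

    Given $x$ and $y$, Lyapunov's theorem splits $\Omega$ into three events of $\lambda$-measure $1/3$, each carrying one third of $\int(w(x)-w(y))\,d\lambda$.
    By \eqref{eq:stp}, the equivalence \eqref{eq:small} then holds for $A=\Omega$ too.
    So $u=w\,d\lambda/dP$ is an index.
\end{proof}
\begin{lemma}\label{lem:unique}
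    Any two indices $u,u'$ for $([a,b],B)$ satisfy $u'=\alpha u+\beta$ for a real number $\alpha>0$ and an integrable random variable $\beta$.
\end{lemma}
\begin{proof}
    The set of points $\big(E[(u(x)-u(y))1_B],\,E[(u'(x)-u'(y))1_B]\big)$, for $x,y\in[a,b]$, is symmetric about the origin.
    It is convex by stability and Lyapunov's theorem.
    The two coordinates of each point have the same sign, so it contains no neighborhood of the origin and hence lies on a line.
    The point given by $(b,a)$ shows that the slope $\alpha$ of this line is finite and positive.
    Taking the pairs $(x|A,a)$ for all $A\subseteq B$ yields $u'(x)-u'(a)=\alpha(u(x)-u(a))$.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:savage}]
    Take $a_n,b_n$ from Lemma \ref{lem:cofinal}.
    By Lemmas \ref{lem:continuity} and \ref{lem:index}, there are events $B_n$ with $P(B_n)>1-2^{-n-2}$ and indices $u_n$ for $([a_n,b_n],B_n)$.
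    Replacing $B_n$ by $\bigcap_{k\geqslant n}B_k$, we may assume that these events are non-null and increase to $\Omega$.
    Normalize $u_n(a_0)=0$.
    By Lemma \ref{lem:unique}, we can rescale successively so that $u_{n+1}$ extends $u_n$.
    Then
    \begin{equation*}
        U(x)=u_n\big((x\vee a_n)\wedge b_n\big)\quad\text{on }B_n\cap\{a_n\rp x\rp b_n\}
    \end{equation*}
    consistently defines a conditional numerical representation of $X$.

    Let $a\rp b$ be given.
    Enlarging the interval, assume that $a\rp a_0$ and $b_0\rp b$.
    The events $B_n'=B_n\cap\{a_n\rp a\}\cap\{b\rp b_n\}$ increase to $\Omega$, and $U$ is an index for $([a,b],B_n')$ as soon as $B_n'$ is non-null.

    Suppose that $f=U(b)-U(a)$ is not integrable.
    Then there are $n_0<n_1<\cdots$ such that $A=B'_{n_0}$ is non-null and the events $R_k=B'_{n_k}\setminus B'_{n_{k-1}}$ satisfy $E[f1_{R_k}]\geqslant E[f1_A]$.
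    This means that $V(b|R_k)\geqslant V(b|A)$ for all $k$, contrary to Lemma \ref{lem:archimedes}.
    As $|U(x)|\leqslant f$ on $[a,b]$ and every act lies in such an interval, $U$ takes values in $L^1$.
    Now \eqref{eq:eu} holds with $B=B'_n$ for large $n$.

    Let $U'$ be another representation with the stated properties, normalized by $U'(a_0)=0$.
    By Lemma \ref{lem:unique}, on each interval as above, $U'$ is a constant multiple of $U$ on events of probability arbitrarily close to one.
    The constant equals $U'(b_0)/U(b_0)$ there, so it is the same for all intervals and all such events of probability greater than $1/2$.
    This proves uniqueness.

    If $V$ is monotone continuous, Lemmas \ref{lem:continuity} and \ref{lem:index} give an index for $([a,b],\Omega)$.
    By Lemma \ref{lem:unique} on the events $B_n'$, it has the form $\alpha U+\beta$.
    Hence \eqref{eq:eu} holds on every interval, and so on $X$.
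\end{proof}

\subsection{Proof of Theorem \ref{thm:category}.}\label{app:category}
\begin{proof}
    All perfect Polish spaces have isomorphic category algebras.
    We take $\Omega=\{-1,1\}^N$, where $N$ is the set of finite binary words.

    \step{1} The order.
    There are injections $e_\alpha:\alpha\to\mathbb{N}$, for $\alpha<\omega_1$, such that any two differ at only finitely many points of their common domain, see \cite[Chapter II, \S5]{Kunen}.
    Fix distinct binary sequences $r_\xi$, $\xi<\omega_1$.
    For $\xi<\alpha$, let $h_\alpha(\xi)\in N$ consist of the first $e_\alpha(\xi)$ digits of $r_\xi$.
    The $h_\alpha$ are again injective, and any two differ at only finitely many points of their common domain.

    A \emph{node} of height $\alpha$ is a pair $t=(\alpha,F)$, where $\alpha$ is zero or a countable limit ordinal and $F\subseteq\alpha$ is finite.
    For $\omega\in\Omega$, let $t(\omega)\in\{-1,1\}^\alpha$ be the sequence $\omega\circ h_\alpha$ with its signs reversed on $F$.
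    Let $a_t(\omega)$ and $b_t(\omega)$ be obtained by appending $-2$ and $2$, respectively, to $t(\omega)$.
    None of these sequences is a proper initial segment of another, so they are totally ordered lexicographically.

    Call the maps $a_t,b_t$ \emph{generators}.
    Two nodes agree on their common domain outside a finite set that does not depend on $\omega$.
    Therefore the comparison of two generators depends on finitely many coordinates of $\omega$, and is locally constant.
    Let $X$ be the set of concatenations of generators, ordered state by state modulo meager sets.
    It is a conditional preference order.
    The node of height zero gives a least act $\bot$ and a greatest act $\top$.

    \step{2} There is no conditional numerical representation $U$.
    If there were, then for each open interval $J$ with rational endpoints, stability would give an act $d_J$ with $\{U(x)\in J\}\subseteq\{U(d_J)\in J\}$ for all $x$.
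    Partitions in the category algebra are countable, so the $d_J$ involve only generators of height less than some countable limit ordinal $\delta$.
    Take a node $t$ of height $\delta$, and a higher node $t'$ which extends it at some state.
    Then $a_t\prec a_{t'}\prec b_t$ on a non-empty open set.
    Hence, for some $J=(p,q)$, we have $U(a_t)<p<U(a_{t'})<q<U(b_t)$ on a non-meager set.
    On this set $a_t\prec d_J\prec b_t$.
    But a sequence strictly between $a_t(\omega)$ and $b_t(\omega)$ extends $t(\omega)$, which contradicts the choice of $\delta$.

    \step{3} For a node $t$ and a non-empty clopen set $O$, put
    \begin{equation*}
        \beta(t,O)=b_t|O+\bot|O^c\quad\text{and}\quad\gamma(t,O)=a_t|O+\top|O^c.
    \end{equation*}
    We claim that if $x\pr y$ and $x\neq y$, then $x\pr\beta(t,O)$ and $\gamma(t,O)\pr y$ for some $(t,O)$.

    On some non-empty open set, $x$ and $y$ coincide with generators $x'$ and $y'$ such that $x'>y'$.
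    Choose $\omega$ in this set so that each of the two underlying nodes takes both signs cofinally below its height.
    This is possible because the $h_\alpha$ are injective, so that the condition holds on a comeager set.
    Let $\xi$ be the first position at which $x'(\omega)$ and $y'(\omega)$ differ.
    \begin{itemize}
        \item If $y'(\omega)$ has the entry $\pm1$ at $\xi$, let $t$ be the node of $y'$ with the sign reversed at a later position where $y'(\omega)$ equals $-1$.
        \item If not, and $x'(\omega)$ has the entry $\pm1$ at $\xi$, let $t$ be the node of $x'$ with the sign reversed at a later position where $x'(\omega)$ equals $1$.
        \item Otherwise the two entries are $-2$ and $2$, and we let $t$ be the node of $y'$.
    \end{itemize}
    In each case $y'(\omega)\leqslant a_t(\omega)<b_t(\omega)\leqslant x'(\omega)$.
    These inequalities persist on a small clopen neighborhood $O$ of $\omega$, which proves the claim.

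    \step{4} Let $Q$ be the set of pairs $(\omega,g)$, where $g:\{0,1\}^{\mathbb{N}}\to\{-1,1\}$ is continuous and $\omega(s)=g(s00\ldots)$ for all but finitely many words $s$.
    This set is countable.
    Say that $(\omega,g)$ \emph{covers} $(t,O)$ if $\omega\in O$ and $t(\omega)(\xi)=g(r_\xi)$ for all $\xi$ below the height of $t$.

    Every pair $(t,O)$, with $t=(\alpha,F)$, is covered by a member of $Q$.
    Indeed, pick $\omega'\in O$ and a finite set $N_0\supseteq h_\alpha(F)$ of coordinates that determine membership in $O$.
    The set $H=h_\alpha^{-1}(N_0)$ is finite, so there is a continuous $g$ with $g(r_\xi)=t(\omega')(\xi)$ for $\xi\in H$.
    Define $\omega=\omega'$ on $N_0$, put $\omega(h_\alpha(\xi))=g(r_\xi)$ for $\xi\in\alpha\setminus H$, and put $\omega(s)=g(s00\ldots)$ for all other words.
    Then $(\omega,g)$ covers $(t,O)$.
    It lies in $Q$ because $g$ depends on finitely many digits and $h_\alpha(\xi)$ is an initial segment of $r_\xi$.

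    \step{5} Fix $(\omega,g)\in Q$ and finitely many pairs $(t_i,O_i)$ that it covers.
    The sequences $t_i(\omega)$ are initial segments of a single sequence, so $a_{t_i}(\omega)<b_{t_j}(\omega)$ for all $i,j$.
    This persists on a neighborhood of $\omega$ inside $\bigcap_iO_i$.
    Hence $\bigwedge_i\beta(t_i,O_i)\rp\bigvee_i\gamma(t_i,O_i)$ fails.
    As $(t,O)$ runs through the pairs covered by $(\omega,g)$, the filter generated by the $\beta(t,O)$ is thus disjoint from the ideal generated by the $\gamma(t,O)$.
    By the prime ideal theorem for distributive lattices, there is a lattice homomorphism $X\to\{0,1\}$ equal to one on this filter and zero on this ideal.

    Choose one such homomorphism for each member of $Q$ and enumerate them as $\chi_1,\chi_2,\ldots$.
    The function $V=\sum_n2^{-n}\chi_n$ is modular and increasing.
    By Steps 3 and 4, it is strictly increasing.
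\end{proof}

\subsection{Proof of Theorem \ref{thm:information}.}\label{app:information}
\begin{proof}
    Let $e$ be a contingency and fix $o\in X$.
    The map $x\mapsto(x_1,x_2)=(e(x,o),e(o,x))$ is an order isomorphism from $X$ onto the product $e(X,o)\times e(o,X)$, with inverse $e$.
    In these coordinates $e(x,y)=(x_1,y_2)$.
    Conversely, every decomposition of $X$ as a product of two ordered sets defines a contingency.
    If $X$ is a lattice, it follows that $e:X\times X\to X$ is a lattice homomorphism and that
    \begin{equation}\label{eq:poly}
        e(x,y)=\big(x\wedge e(b,a)\big)\vee\big(y\wedge e(a,b)\big)\quad\text{for all }x,y\in[a,b].
    \end{equation}

    \textbf{The if-part and uniqueness:}
    Let $X$ be a conditional preference order over $\A$.
    Every event defines a contingency, and distinct events define distinct ones because $a_0\prec b_0$.
    Conversely, let $e$ be a contingency and take $a\rp a_0$ and $b\pr b_0$.
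    The acts $c=e(b,a)$ and $c'=e(a,b)$ satisfy $c\vee c'=b$ and $c\wedge c'=a$.
    With $A=\{c\pr c'\}$, this means that $c=b|A+a|A^c$ and $c'=a|A+b|A^c$.
    By \eqref{eq:poly}, $e(x,y)=x|A+y|A^c$ on $[a,b]$.
    The event $A$ is determined by $e(b_0,a_0)$, so it does not depend on the interval, and the formula holds on all of $X$.
    Disjoint contingencies correspond to disjoint events, so the Boolean structure is determined too, and $\{x\pr y\}$ is the largest $A$ with $x|A+y|A^c\pr y$.
    Resolution and Concatenation now follow from local completeness and stability.

    \textbf{The only if-part:}
    If $e$ resolves the pair $x,y$, then $x_1\pr y_1$ and $y_2\pr x_2$ in the coordinates of $e$.
    Hence $e(x,y)=x\vee y$ and $e(y,x)=x\wedge y$, and $X$ is a lattice.

    Let $e,f$ be contingencies.
    Since $f$ is a lattice homomorphism with $f(c,c)=c$, formula \eqref{eq:poly} on a large enough interval gives
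    \begin{equation*}
        f\big(e(x,y),e(x',y')\big)=e\big(f(x,x'),f(y,y')\big).
    \end{equation*}
    So $f$ acts separately on the two factors of $e$ and splits each of them.
    By induction, any finitely many contingencies arise from one finite product decomposition of $X$, each by selecting a set of factors.
    The operations
    \begin{equation*}
        (e\cap f)(x,y)=e(f(x,y),y),\qquad(e\cup f)(x,y)=e(x,f(x,y)),\qquad e^c(x,y)=e(y,x)
    \end{equation*}
    correspond to the set operations on factors.
    They therefore make the contingencies a Boolean algebra $\A$.

    Let $(e_i)$ be a partition in $\A$, and let $X_i$ be the first factor of $e_i$.
    By Concatenation, the lattice homomorphism $X\to\prod_iX_i$ is bijective, hence an order isomorphism.
    Every set $J$ of indices thus defines a contingency that contains $e_i$ for $i\in J$ and is disjoint from the other $e_i$.
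    By maximality of the partition, it is the supremum of $(e_i)_{i\in J}$.
    Every disjoint family extends to a partition and so has a supremum, which means that $\A$ is complete.

    For acts $x,y$, the contingencies $e$ with $e(x,y)\pr y$ are those on whose first factor $x$ dominates $y$.
    They form an ideal, which by the product decomposition is closed under suprema of disjoint families.
    It therefore has a largest element, which we call $\{x\pr y\}$.
    This element is the unit of $\A$ exactly when $x\pr y$.
    Transitivity holds factor by factor, local completeness is Resolution, and stability is Concatenation.
    Finally, the first factor of a non-null contingency is a lattice with at least two elements, so every non-null event meets some $\{x\succ y\}$.
    Concatenating such pairs along a maximal disjoint family gives acts $a_0\prec b_0$.
\end{proof}

\end{document}
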